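\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ego}{e_{\mathrm{go}}}
\newcommand{\estop}{e_{\mathrm{stop}}}
\newcommand{\cert}{\mathfrak c}
\let\hat\widehat
\let\tilde\widetilde

\title{Negative Transfer in Offline Multitask Representation Learning:\\ A $k$-Fold Saving Harms $\Theta(k)$ Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
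\maketitle

\begin{abstract}
We study offline multitask reinforcement learning in low-rank MDPs with a shared representation. The guarantee of \citet{ishfaq} for this problem holds on average over the tasks. We ask whether a learner can benefit on average while still giving each task the guarantee it would have had alone. We prove that it cannot, and we determine the tradeoff. A learner that divides the sample cost of the representation by $k$ must, on some instance, leave $\Omega(k)$ tasks worse than their own behavior policies, although learning these tasks separately would have been nearly optimal. This holds with two actions, rank five and horizon four. For every $k$, we give an algorithm that attains the $k$-fold saving and harms fewer than $k$ tasks. Finally, we show that logging the probabilities of the recorded actions removes the conflict: the full saving is then attainable with no harmed task.
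\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) is used when experimentation is expensive or unsafe. Its central guarantee is that a pessimistic learner competes with every policy, with an error that depends on how well the data cover that policy \citep{ueharasun,replcb}. In particular, the learned policy is never much worse than the one that collected the data. When there are $T$ related tasks, one also hopes to share the cost of learning a representation among them. Experiments show that sharing data can help some tasks and hurt others \citep{yu,abe,guo}. This leaves open whether the harm comes from the algorithms or from the problem.

\citet{ishfaq} formalized offline multitask learning for low-rank MDPs whose common feature map lies in a class $\Phi$. They showed that joint estimation lowers the representation cost per task from $\log|\Phi|$ to $(\log|\Phi|)/T$ in the average model error. They also bounded the average suboptimality of the learned policies under partial coverage. An average does not protect the owner of a single task. The natural improvement would keep the saving on average and give each task at least its single-task guarantee.

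In this work, we show that this improvement is impossible in their setting, and we find how close to it one can come.

\textbf{Our contributions.}
\begin{itemize}[leftmargin=*]
\item We prove a lower bound for all learners (Theorem~\ref{thm:lower}). Single-task learning to accuracy of order $\epsilon$ needs $n_0\asymp\omega C\log|\Phi|/\epsilon^2$ trajectories, where $C$ and $\omega$ measure feature and action coverage. A learner that reaches this accuracy on average with $n_0/k$ trajectories per task makes $k/2$ tasks $\Omega(\epsilon)$ worse than their behavior policies on some instance. Their single-task guarantees can be violated by an arbitrarily large factor.
\item We give a matching algorithm (Theorem~\ref{thm:upper}). For any $k\le T$, it pays $(\log|\Phi|)/k$ on average, and fewer than $k$ tasks lose their single-task guarantees. The optimal number of harmed tasks is thus $\Theta(k)$, whatever the value of $T$.
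\item We identify information that removes the obstruction (Theorem~\ref{thm:logged}). If the probability of each recorded action is logged, then every group of $j$ tasks pays $(\log|\Phi|)/j$, and each task pays only for its own coverage.
\end{itemize}

\section{Preliminary}

\paragraph{Episodic MDP.}
The tasks $t\in[T]$ share a state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$ and an initial state $s_1$. Task $t$ has known rewards $r_{t,h}(s,a)\in[0,1]$ and unknown kernels $P_t=(P_{t,h})_{h\le H}$. All kernels have densities with respect to a fixed measure. Policies are Markov and may be randomized. We write $V_t^{Q}(\pi)$ for the value of $\pi$ under rewards $r_t$ and kernels $Q$, and $V_t=V_t^{P_t}$. The law of $s_h$ under $(P_t,\pi)$ is $\nu^\pi_{t,h}$.

We use $\TV(p,q)=\sup_A|p(A)-q(A)|$ and $\Hel(p,q)^2=\int(\sqrt p-\sqrt q)^2$, so that $\TV^2\le\Hel^2\le2\TV$. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$, and $\lesssim$ hides universal constants.

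\begin{assumption}[Shared low-rank structure]\label{ass}
The learner knows finite classes $\Phi$ and $\Psi$ such that
\[
P_{t,h}(s'\mid s,a)=\langle\phi_h^*(s,a),\mu^*_{t,h}(s')\rangle,\qquad \phi_h^*\in\Phi,\quad\mu^*_{t,h}\in\Psi .
\]
Every pair $(\phi,\mu)\in\Phi\times\Psi$ takes values in $\mathbb R^d$ and defines a kernel. Moreover, $\|\phi(s,a)\|_2\le1$, and $\|\int g\mu\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.
\end{assumption}

\subsection{Offline Multitask RL and Negative Transfer}

We work in the upstream setting of \citet{ishfaq}. Each task supplies $n$ trajectories of a behavior policy $\pi_t^b$, and all trajectories are independent. The learner knows a number $\omega$ with $\pi^b_{t,h}(a\mid s)\ge1/\omega$ everywhere. Except in Section~\ref{sec:logged}, it is told nothing else about the behavior policies. It outputs policies $\hat\pi_1,\dots,\hat\pi_T$. An \emph{instance} is a choice of kernels and behavior policies satisfying these conditions. The regret of task $t$ against a comparator $\pi$ is $\Reg_t(\pi)=V_t(\pi)-V_t(\hat\pi_t)$.

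\begin{definition}[Relative condition number]
Let $C_t(\pi)$ be the least $C\in[1,\infty]$ such that, for all $h$,
\[
\E_{P_t,\pi}\big[\phi_h^*\phi_h^{*\top}\big]\preceq C\,\E_{P_t,\pi_t^b}\big[\phi_h^*\phi_h^{*\top}\big].
\]
Given comparators $(\pi_t)$ and a nonempty $G\subseteq[T]$, put $C^*=\max_tC_t(\pi_t)$ and $\bar C_G=|G|^{-1}\sum_{t\in G}C_t(\pi_t)$.
\end{definition}

Note that $C_t(\pi^b_t)=1$. For $\delta\in(0,1)$, define
\[
L=\log|\Phi|,\qquad \iota=d\log(6nd)+\log\frac{|\Psi|TH}{\delta},\qquad
\Delta_k(C)=H^2\sqrt{\frac{\omega C\,(L/k+\iota)}{n}} .
\]
Here $L$ is the shared cost and $\iota$ is the task-specific cost. Let $c_*$ be a universal constant large enough for Theorems~\ref{thm:upper} and~\ref{thm:logged}.

\begin{definition}[Saving and harm]\label{def:harm}
Take $\delta=0.1$. A learner has a \emph{$k$-fold saving} if, on every instance, with probability at least $0.9$,
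\[
\frac1T\sum_{t=1}^T\Reg_t(\pi_t)\le c_*\Delta_k(C^*)\quad\text{for all comparators }(\pi_t).
\]
Task $t$ is \emph{harmed} if $\Reg_t(\pi)>c_*\Delta_1(C_t(\pi))$ for some $\pi$.
\end{definition}

Learning the tasks separately harms none of them with probability $0.9$. To see this, apply Theorem~\ref{thm:upper} to each task alone, with failure probability $\delta/T$. Harm is therefore the loss of a guarantee that a task could have secured with its own data.

\section{Lower Bound for Offline Multitask Learning}

\subsection{Instance Design}\label{sec:instance}

Fix $\omega\ge4$, $C\ge100$, $\epsilon\in[1/\omega,1/2]$ and an integer $N\ge10^4$. Put
\[
\beta=3/C,\qquad \ell=\lceil\log_\omega(C/3)\rceil,\qquad H=\ell+3 .
\]
Thus $H=4$ whenever $C\le3\omega$. Let $X=[0,1)$, $\mathcal S=X\cup\{\bot,\top\}$, $\mathcal A=\{0,1\}$ and $s_1=0$. Let $\sigma_u(x)=\pm1$ encode the $u$-th binary digit of $x$. Under the uniform law on $X$, these functions are orthonormal and have mean zero.

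\textbf{Model class.} We take $d=5$, with basis $(\ego,\estop,e_0,e_{+1},e_{-1})$. Let $q=\frac34\delta_\top+\frac14\delta_\bot$. The class $\Psi$ has two elements, whose coordinates are the distributions
\[
\mu^0=(\mathrm{Unif}(X),\ \delta_\bot,\ q,\ q,\ q),\qquad
\mu^1=(\mathrm{Unif}(X),\ \delta_\bot,\ q,\ \delta_\top,\ \delta_\bot).
\]
The class $\Phi$ consists of $\phi^0\equiv e_0$ and the following $N-1$ maps, where $u\in[N-3]$:
\[
\phi^{\rm lock}(s,a)=\begin{cases}\ego&s\in X,\ a=1,\\ \estop&\text{otherwise},\end{cases}
\qquad
\phi^u(s,a)=\begin{cases}e_{\sigma_u(s)}&s\in X,\ a=1,\\ e_0&\text{otherwise},\end{cases}
\]
\[
\phi^{\rm gate}(s,a)=\begin{cases}\ego&s\in[0,\epsilon^2),\\ \epsilon\,\ego+(1-\epsilon)\estop&s\in[\epsilon^2,1),\ a=1,\\ \estop&\text{otherwise}.\end{cases}
\]
All features are probability vectors, so Assumption~\ref{ass} holds.

Every instance uses $\phi^{\rm lock}$ at steps $1,\dots,\ell$, $\phi^{\rm gate}$ at step $\ell+1$, and $\phi^0$ at step $H$. We call $\ell+2$ the \emph{decision step}. In every task, the only nonzero rewards are
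\[
r_{\ell+2}(x,1)=1\ \ (x\in X),\qquad r_{\ell+2}(\bot,\cdot)=7/8,\qquad r_H(\top,\cdot)=1 .
\]

\textbf{The base instance $I_0$.} The decision step uses $\phi^0$, and every task uses $\mu^0$ throughout. On $X$, the behavior policy plays action $1$ with probability $\beta^{1/\ell}$ at the lock steps, $\epsilon$ at the gate step, and $2/\omega$ at the decision step. In all other cases it is uniform.

\textbf{The alternatives $I_{U,u}$.} Let $U\subseteq[T]$ and $u\in[N-3]$. The decision step now uses $\phi^u$. Tasks outside $U$ keep $\mu^0$ and the base behavior policy, so the law of their data is unchanged. Tasks in $U$ use $\mu^1$. Their behavior policy changes only at the decision step, where it plays action $1$ at $x\in X$ with probability $(2+\sigma_u(x))/\omega$.

\subsection{Theoretical Result on Negative Transfer}

\begin{theorem}\label{thm:lower}
In the construction above, every task of $I_0$ has an optimal policy $\pi^*$ with $C_t(\pi^*)\le C$. Let $k\in[T]$ and
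\[
n\le\frac{n_0}{k},\qquad\text{where}\quad n_0=\frac{\omega C\log|\Phi|}{30\,\epsilon^2}.
\]
Suppose that on $I_0$ a possibly randomized learner achieves $\frac1T\sum_t\Reg_t(\pi^*)\le\epsilon/320$ with probability at least $0.9$. Then there is an instance $I_{U,u}$ with $|U|=k$ in which:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item every task in $U$ has an optimal policy with relative condition number at most $2$;
\item with probability at least $2/3$, at least $k/2$ tasks $t\in U$ satisfy
\[
V_t(\hat\pi_t)\le V_t(\pi^b_t)-\epsilon/32 .
\]
\end{enumerate}
\end{theorem}

The case $T=k=1$ shows that a single-task learner needs more than $n_0$ trajectories to compete, within $\epsilon/320$, with all policies of coverage $C$. So $k$ is a true reduction in sample size relative to learning alone.

Part (a) says that the tasks which pay for this reduction are easy ones. At $n\asymp n_0/k$, and when $\iota\le L$, learning them separately gives policies within $O(H^2\epsilon\sqrt{k/C})$ of optimal. Since $H=O(\log C)$, the loss in (b) exceeds this by an unbounded factor as $C$ grows, even when $\omega=4$.

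\textbf{Proof outline.}
In $I_0$, reaching $X$ at the decision step is profitable because action $1$ then leads to $\top$ with probability $3/4$. In a task of $U$ this probability is $1/2$, and reaching $X$ is a mistake. However, the behavior policy of that task plays action $1$ more often where it succeeds, so the recorded success rate is still $3/4$. Detecting this requires finding $\sigma_u$, which takes order $\log|\Phi|$ informative observations. The $k$ tasks in $U$ together have too few. The remaining tasks can show that most tasks are safe, but they cannot locate the exceptions. A learner that does well on $I_0$ steers almost every task to $X$, and so it does the same in $U$. The proof is in Appendix~\ref{app:lower}.

\section{Upper Bounds: Without and With Logged Propensities}

\subsection{Estimation Step}\label{sec:est}

Both algorithms begin by estimating the kernels and the state marginals of the data.

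For a fixed step $h$, let $\mathcal L_t(\phi,\mu)$ be the likelihood of the step-$h$ transitions of task $t$, and let $\mathcal L_t(\phi)=\max_\mu\mathcal L_t(\phi,\mu)$. Put $b(G)=L+|G|\iota$. Choose $\hat\phi_h\in\Phi$ such that
\begin{equation}\label{eq:fit}
\prod_{t\in G}\mathcal L_t(\phi)\le e^{2b(G)}\prod_{t\in G}\mathcal L_t(\hat\phi_h)\qquad\text{for all }\phi\in\Phi\text{ and all nonempty }G\subseteq[T],
\end{equation}
or arbitrarily if there is no such map. Let $\hat\mu_{t,h}$ maximize $\mathcal L_t(\hat\phi_h,\cdot)$, and set $\hat P_{t,h}=\langle\hat\phi_h,\hat\mu_{t,h}\rangle$.

Write $\nu_{t,h}$ for the law of $s_h$ under $(P_t,\pi_t^b)$. For each $\mu\in\Psi$, take a maximal $1/(n\sqrt d)$-separated subset of
\[
\{v:\|v\|_2\le1,\ \langle v,\mu\rangle\text{ is a probability density}\}.
\]
Let $\mathcal Q$ collect the resulting densities. For $h\ge2$, obtain $\hat\nu_{t,h}\in\mathcal Q$ by applying the estimator of Lemma~\ref{lem:birge} to the step-$h$ states of task $t$. Set $\hat\nu_{t,1}=\delta_{s_1}$. These estimates have Hellinger error at most $\gamma=\sqrt{c_0\iota/n}$, where $c_0\ge1$ is the universal constant of Lemma~\ref{lem:est}.

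For any kernel sequences $Q$ and $Q'$, not necessarily of low rank, define the pseudometric
\[
D_t(Q,Q')^2=\frac1H\sum_{h=1}^H\Big\|\max_a\TV\big(Q_h(\cdot\mid\cdot,a),Q'_h(\cdot\mid\cdot,a)\big)\Big\|^2_{\nu_{t,h}} .
\]
Let $\hat D_t$ be the same expression with $\hat\nu_{t,h}$ in place of $\nu_{t,h}$. It is known to the learner.

\subsection{Learning Without Propensities}

\textbf{Algorithm 1 (budgeted pessimism).} The input is an integer $k\in[T]$.
\begin{enumerate}[leftmargin=*]
\item Run the estimation step. Set $R=2\sqrt{\omega L/n}$, $\rho_0=2\sqrt{\omega\iota/n}$ and $\rho=\gamma+\rho_0+R/\sqrt k$.
\item Over arbitrary kernel sequences, form the set
\[
\mathcal U=\Big\{(Q_1,\dots,Q_T):\ \sum_t\big(\hat D_t(Q_t,\hat P_t)-\rho\big)_+^2\le R^2\Big\}.
\]
\item Output policies that maximize $J(\pi_1,\dots,\pi_T)=\inf_{Q\in\mathcal U}\sum_tV_t^{Q_t}(\pi_t)$ to within $\rho$.
\end{enumerate}
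Each task is protected against model errors up to $\rho$. Larger errors are charged to a common budget.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, the output of Algorithm 1 satisfies the following with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all comparators, $\frac1T\sum_t\Reg_t(\pi_t)\le c_*\Delta_k(\bar C_{[T]})$.
\item There is a set $E$ of fewer than $k$ tasks such that, for all nonempty $G\subseteq[T]\setminus E$ and all comparators,
\[
\frac1{|G|}\sum_{t\in G}\Reg_t(\pi_t)\le c_*\Delta_{\min\{k,|G|\}}(\bar C_G).
\]
In particular, $\Reg_t(\pi)\le c_*\Delta_1(C_t(\pi))$ for all $t\notin E$ and all $\pi$.
\end{enumerate}
\end{theorem}

The average in (a) includes the tasks in $E$, yet it has no additive term of order $k/T$.

\textbf{Proof outline.}
The true kernels lie in $\mathcal U$, and fewer than $k$ of them are farther than $\rho$ from their estimates. For any other task, replacing $Q_t$ by the true kernel uses no budget. So if a group of such tasks had large regret, switching just that group to its comparators would increase $J$. The proof is in Appendix~\ref{app:upper}.

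Together, the two theorems determine the tradeoff.

\begin{corollary}\label{cor}
There is a universal $c>0$ such that the following hold for all $k\in[T]$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Algorithm 1 has a $k$-fold saving and, with probability at least $0.9$, harms fewer than $k$ tasks.
\item There are $n$, $\omega$, rewards and model classes, with $H=4$, $d=5$ and $|\mathcal A|=|\Psi|=2$, for which every learner with a $k$-fold saving harms at least $\lfloor ck\rfloor$ tasks with probability at least $2/3$ on some instance.
\end{enumerate}
\end{corollary}

In particular, the full saving $(\log|\Phi|)/T$ can be had only by risking a constant fraction of all tasks.

\subsection{Learning With Logged Propensities}\label{sec:logged}

Now suppose that each recorded action comes with its probability $\pi^b_{t,h}(a_h\mid s_h)$. We use the shared model to propose policies, and we let each task check the proposals on its own data. The check does not involve $\Phi$.

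To simplify notation we use two batches of $n$ trajectories per task, which affects only constants. Let $\eta=\sqrt\omega\,\gamma$. We assume $\eta\le1$, since otherwise the bound below is trivial. Fix a task and drop its index. For a signed measure $m$, let $|m|_+=\sup_Am(A)$, and let $mQ_h^\pi$ be its image after one step of $\pi$ under $Q_h$.

For $\lambda\ge1$, a \emph{$\lambda$-certificate} $\cert=(\pi,w_1,\dots,w_H)$ consists of a policy and functions on $\mathcal S$ with
\[
w_1\equiv1,\qquad0\le w_h\le\lambda/\eta,\qquad\|w_h\|_{\hat\nu_h}\le2\lambda .
\]
The measure $m_h=w_h\hat\nu_h$ is a claimed state occupancy of $\pi$. With $r_h^\pi(s)=\sum_a\pi_h(a\mid s)r_h(s,a)$, the score of $\cert$ under kernels $Q$ is
\begin{equation}\label{eq:score}
F^Q(\cert)=\sum_{h\le H}\int r_h^\pi\,dm_h-H\sum_{h<H}\big|m_{h+1}-m_hQ_h^\pi\big|_+ .
\end{equation}
The validation score $\tilde F(\cert)$ replaces the $h$-th term of the second sum by
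\begin{equation}\label{eq:val}
\max_{A}\big[m_{h+1}(A)-\bar Z_A\big],\qquad
Z_A=w_h(s_h)\frac{\pi_h(a_h\mid s_h)}{\pi^b_h(a_h\mid s_h)}\mathbf 1\{s_{h+1}\in A\}.
\end{equation}
Here $\bar Z_A$ is the mean over the second batch. The maximum is over the sets $A_{\mu,v}=\{s:m_{h+1}(s)>\langle v,\mu(s)\rangle\}$, where $\mu\in\Psi$ and $v$ ranges over a smallest $\lambda/(n\sqrt d)$-net of the ball of radius $3\lambda$ in $\mathbb R^d$.

\textbf{Algorithm 2 (validated sharing).} Run the estimation step on the first batch. Let $\Gamma=\{2^i:0\le i\le\lceil\log_2\sqrt n\rceil\}$. Then, for each task:
\begin{enumerate}[leftmargin=*]
\item For each $\lambda\in\Gamma$, find a $\lambda$-certificate $\cert_\lambda$ that maximizes $F^{\hat P}$ to within $\eta$.
\item Output the policy of the certificate that maximizes $\tilde F(\cert_\lambda)-c_1H^2\lambda\eta$, with $c_1$ as in Lemma~\ref{lem:cert}.
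\end{enumerate}

\begin{theorem}\label{thm:logged}
Under Assumption~\ref{ass} and with logged propensities, with probability at least $1-\delta$, Algorithm 2 satisfies
\[
\frac1{|G|}\sum_{t\in G}\Reg_t(\pi_t)\le c_*\Delta_{|G|}(\bar C_G)
\]
for all nonempty $G\subseteq[T]$ and all comparators. In particular, it has a $T$-fold saving and, with probability at least $0.9$, harms no task.
\end{theorem}

\begin{remark}\label{rem:known}
Suppose we only want bounds in terms of one coverage level $C$, fixed in advance. Then step 1 with $\lambda=\sqrt C$ gives every group the bound $O(\Delta_{|G|}(C))$ against comparators of coverage at most $C$, without propensities. The obstruction in Theorem~\ref{thm:lower} therefore concerns the adaptation of each task to its own coverage.
\end{remark}

Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Learner & Propensities & Saving in the policy bound & Harmed tasks\\
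\midrule
Each task alone & not used & $1$ & $0$\\
MORL \citep{ishfaq} & not used & none in the stated bound & no guarantee\\
Any learner (Corollary~\ref{cor}) & not available & $k$ & $\ge\lfloor ck\rfloor$\\
Algorithm 1 & not used & $k$ & $<k$\\
Algorithm 2 & logged & $T$ & $0$\\
\bottomrule
\end{tabular}
\caption{The factor saved on $\log|\Phi|$ and the worst-case number of harmed tasks.}\label{tab}
\end{table}

\section{Related Work}

\textbf{Offline RL in low-rank MDPs.}
Our likelihood analysis is the standard one \citep{flambe}, with a union bound over groups of tasks. Pessimism over a set of models, and the use of the relative condition number one step earlier in the trajectory, come from \citet{ueharasun} and \citet{replcb}. \citet{huang} showed that, with a known behavior policy, clipped occupancies can be estimated from the class $\Psi$ alone. Algorithm 2 uses this idea to validate a short list of proposals, which lets it avoid a policy class and adapt to the relative condition number. The set $\mathcal U$ is in the spirit of budgeted robust optimization \citep{bertsimas}.

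\textbf{Multitask learning and negative transfer.}
\citet{cheng} study online multitask learning in low-rank MDPs, and \citet{bose} study offline transfer to a target task. \citet{hk} and \citet{hx} prove that a learner cannot adapt to the unknown relevance of source tasks in classification. Their benchmark is a learner that knows which sources to use. Ours is a learner that uses no other task at all, and this benchmark becomes unattainable only when the other tasks are to benefit. The tension between average and individual risk is classical in shrinkage estimation, where most of the average gain can be kept at a small individual cost \citep{efron}. Theorem~\ref{thm:lower} rules out such a compromise here.

\textbf{Limits of adaptive pessimism.}
\citet{lee} show that offline model selection cannot balance approximation error, complexity and coverage at once. Their setting has one task and relies on misspecification, whereas all our instances are realizable. The device of correlating unknown propensities with outcomes is due to \citet{robins}. We place it inside a shared representation, where it can affect a chosen number of tasks.

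\textbf{Comparison to \citet{ishfaq}.}
Their upstream theorem is the closest result to ours. Its policy bound contains the term $\omega\alpha dH\sqrt{C^*/n}$ with $\alpha^2\ge\omega(L+T\log|\Psi|)$. Hence the saving in their model bound does not appear in their policy bound, and they make no claim about individual tasks. The average bound of Theorem~\ref{thm:upper} at $k=T$ is what one expects from applying the method of \citet{ueharasun} to all tasks jointly, and we do not count it as a contribution. To our knowledge, what is new is that any such saving forces harm to individual tasks, the exact order of this tradeoff, and its removal by logged propensities.

\section{Conclusion}

We have shown that the average in offline multitask guarantees hides a real cost. Without propensities, a $k$-fold saving on the representation harms $\Theta(k)$ tasks in the worst case. With propensities, no task need be harmed.

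The sample sizes in our upper and lower bounds match in $\omega$, $C$, $L$, $k$ and $\epsilon$ when $H=4$, $\epsilon\ge1/\omega$ and $L/k\ge\iota$. We do not claim that the dependence on $H$ or $\iota$ is optimal, and our algorithms are not computationally efficient. The tradeoff for a learner that targets only a single accuracy $\epsilon\ll1/\omega$ remains open.

\begin{thebibliography}{99}
\bibitem[Abe et~al.(2026)]{abe} H.~Abe, T.~Osa, Y.~Mukuta, and T.~Harada. Cross-embodiment offline reinforcement learning for heterogeneous robot datasets. arXiv:2602.18025, 2026.
\bibitem[Agarwal et~al.(2020)]{flambe} A.~Agarwal, S.~Kakade, A.~Krishnamurthy, and W.~Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}, 2020.
\bibitem[Baraud et~al.(2017)]{baraud} Y.~Baraud, L.~Birg\'e, and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Inventiones Mathematicae}, 2017.
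\bibitem[Bertsimas and Sim(2004)]{bertsimas} D.~Bertsimas and M.~Sim. The price of robustness. \emph{Operations Research}, 2004.
\bibitem[Birg\'e(2006)]{birge} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2006.
\bibitem[Bose et~al.(2024)]{bose} A.~Bose, S.~S. Du, and M.~Fazel. Offline multi-task transfer RL with representational penalization. arXiv:2402.12570, 2024.
\bibitem[Cheng et~al.(2022)]{cheng} Y.~Cheng, S.~Feng, J.~Yang, H.~Zhang, and Y.~Liang. Provable benefit of multitask representation learning in reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem[Efron and Morris(1972)]{efron} B.~Efron and C.~Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part II. \emph{JASA}, 1972.
\bibitem[Guo(2026)]{guo} W.~Guo. Bayesian transfer for offline Q-learning with multi-task Gaussian processes. arXiv:2611.10965, 2026.
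\bibitem[Hanneke and Kpotufe(2022)]{hk} S.~Hanneke and S.~Kpotufe. A no-free-lunch theorem for multitask learning. \emph{Annals of Statistics}, 2022.
\bibitem[Hanneke and Xu(2026)]{hx} S.~Hanneke and M.~Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774, 2026.
\bibitem[Huang et~al.(2023)]{huang} A.~Huang, J.~Chen, and N.~Jiang. Reinforcement learning in low-rank MDPs with density features. \emph{ICML}, 2023.
\bibitem[Ishfaq et~al.(2024)]{ishfaq} H.~Ishfaq, T.~Nguyen-Tang, S.~Feng, R.~Arora, M.~Wang, M.~Yin, and D.~Precup. Offline multitask representation learning for reinforcement learning. \emph{NeurIPS}, 2024. arXiv:2403.11574.
\bibitem[Lee et~al.(2022)]{lee} J.~N. Lee, G.~Tucker, O.~Nachum, and B.~Dai. Model selection in batch policy optimization. \emph{ICML}, 2022.
\bibitem[Robins and Ritov(1997)]{robins} J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 1997.
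\bibitem[Uehara and Sun(2022)]{ueharasun} M.~Uehara and W.~Sun. Pessimistic model-based offline reinforcement learning under partial coverage. \emph{ICLR}, 2022.
\bibitem[Uehara et~al.(2022)]{replcb} M.~Uehara, X.~Zhang, and W.~Sun. Representation learning for online and offline RL in low-rank MDPs. \emph{ICLR}, 2022.
\bibitem[Yu et~al.(2021)]{yu} T.~Yu, A.~Kumar, Y.~Chebotar, K.~Hausman, S.~Levine, and C.~Finn. Conservative data sharing for multi-task offline reinforcement learning. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix

\section{Proof of the Lower Bound}\label{app:lower}

Let $p(\pi)$ be the probability that $\pi$ is in $X$ at the decision step. It is the same in every task of every instance. Let $\pi^*$ always play action $1$, and let $\pi^\circ$ always play action $0$. Then $\pi^*$ maximizes $p$, and $p(\pi^\circ)=0$. Also,
\begin{equation}\label{eq:p}
p^*:=p(\pi^*)=\epsilon^2+(1-\epsilon^2)\epsilon\ge\epsilon,\qquad
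p_b:=p(\pi^b_t)=\beta\big(\epsilon^2+(1-\epsilon^2)\epsilon^2\big)\le\frac{6\epsilon^2}{C}.
\end{equation}

\subsection{Supporting Lemmas}

These lemmas are proved in Appendix~\ref{app:lowerlemmas}.

\begin{lemma}[Values]\label{lem:val}
In $I_0$, the policy $\pi^*$ is optimal, and $V_t(\pi^*)-V_t(\pi)\ge(p^*-p(\pi))/8$ for all $\pi$. In a task $t\in U$ of $I_{U,u}$, the policy $\pi^\circ$ is optimal, and $V_t(\pi_t^b)-V_t(\pi)\ge p(\pi)/8-\epsilon/32$ for all $\pi$.
\end{lemma}

\begin{lemma}[Coverage]\label{lem:cov}
Every behavior policy gives each action probability at least $1/\omega$. In $I_0$ we have $C_t(\pi^*)\le C$. In $I_{U,u}$ we have $C_t(\pi^\circ)\le2$ for $t\in U$.
\end{lemma}

\begin{lemma}[Indistinguishability]\label{lem:tv}
Let $\PP_0$ and $\PP_{U,u}$ be the laws of the data, and let $\PP_U=\frac1{N-3}\sum_u\PP_{U,u}$. If $|U|=k$ and $nk\le n_0$, then $\TV(\PP_0,\PP_U)\le0.1$.
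\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
The claim about $I_0$ and part (a) follow from Lemmas~\ref{lem:val} and~\ref{lem:cov}.

Call task $t$ \emph{cautious} if $p(\hat\pi_t)<p^*/2$. This property depends only on the output of the learner. In $I_0$, all regrets against $\pi^*$ are nonnegative, and a cautious task has regret at least $\epsilon/16$ by Lemma~\ref{lem:val} and \eqref{eq:p}. Hence, with $\PP_0$-probability at least $0.9$, at most $T/20$ tasks are cautious.

Draw $U$ uniformly among the sets of size $k$, independently of the output. On the event above, Markov's inequality shows that more than half of $U$ is cautious with probability at most $1/10$. So for some fixed $U$, the event
\[
B=\{\text{at least }k/2\text{ tasks in }U\text{ are not cautious}\}
\]
has $\PP_0(B)\ge0.81$. The learner's randomization cannot increase total variation, so Lemma~\ref{lem:tv} gives $\PP_U(B)\ge0.71$. Thus $\PP_{U,u}(B)>2/3$ for some $u$. In $I_{U,u}$, Lemma~\ref{lem:val} shows that each task in $U$ that is not cautious satisfies
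\[
V_t(\pi_t^b)-V_t(\hat\pi_t)\ge\epsilon/16-\epsilon/32=\epsilon/32. \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:upper}, since $\bar C_{[T]}\le C^*$.

For (b), fix any $\epsilon\in(0,1/2]$. Choose $c'\in(0,1]$ with $16c_*\sqrt{120c'}\le1/320$, and put $c=c'/2$ and $j=\lfloor c'k\rfloor$. If $j=0$ there is nothing to prove. Otherwise take $C=\omega\ge\max\{100,1/\epsilon\}$ so large that $16c_*\sqrt{120j/C}<1/32$. Then $H=4$.

Set $n=\lfloor n_0/j\rfloor$. With the other parameters fixed, $\iota$ grows only logarithmically in $L=\log N$. So for large $N$ we have $\iota\le L/k$ and $n\ge n_0/(2j)$. It follows that
\[
c_*\Delta_k(C)\le16c_*\epsilon\sqrt{120j/k}\le\frac{\epsilon}{320},\qquad
c_*\Delta_1(1)\le16c_*\epsilon\sqrt{120j/C}<\frac{\epsilon}{32}.
\]
By the first inequality, a learner with a $k$-fold saving meets the hypothesis of Theorem~\ref{thm:lower} with $j$ in place of $k$. By the second, each task in part (b) of that theorem is harmed, with $\pi^b_t$ as the comparator. There are at least $j/2\ge\lfloor ck\rfloor$ such tasks.
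\end{proof}

\section{Proof of Supporting Lemmas in Appendix~\ref{app:lower}}\label{app:lowerlemmas}

\begin{proof}[Proof of Lemma~\ref{lem:val}]
At the decision step the state is either $\bot$ or uniform on $X$. From $\bot$, the expected remaining reward is $7/8+3/4=13/8$. From $x\in X$, action $0$ yields $3/4$.

In $I_0$, action $1$ yields $7/4$. Hence $V_t(\pi)\le13/8+p(\pi)/8$, with equality for $\pi^*$.

In a task of $U$, action $1$ yields $1+\mathbf 1\{\sigma_u(x)=1\}$. This exceeds $3/4$ at every $x$ and has mean $3/2$. Hence $V_t(\pi)\le13/8-p(\pi)/8$, with equality for $\pi^\circ$. Finally, $V_t(\pi^b_t)\ge13/8-\frac78p_b$. By \eqref{eq:p}, $\epsilon\le1/2$ and $C\ge100$, we have $\frac78p_b\le\epsilon/32$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
The choice of $\ell$ gives $\beta^{1/\ell}\ge1/\omega$. Also $\beta^{1/\ell}\le1/2$. This is clear for $\ell=1$, and for $\ell\ge2$ it follows from $1/\beta>\omega^{\ell-1}\ge2^\ell$. At the gate, $\epsilon\in[1/\omega,1/2]$. At the decision step, the probability of action $1$ on $X$ lies in $[1/\omega,3/\omega]$, and $3/\omega\le1-1/\omega$.

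Consider $\pi^*$ in $I_0$. At each lock step its feature is $\ego$, which the behavior policy produces with probability at least $\beta\ge1/C$. At the gate, let $v\in\mathbb R^5$ have first two coordinates $y$ and $z$. Then
\begin{align*}
\E_{\pi^*}\langle\phi^{\rm gate},v\rangle^2&=\epsilon^2y^2+(1-\epsilon^2)\big(\epsilon y+(1-\epsilon)z\big)^2\le3\epsilon^2y^2+2z^2,\\
C\,\E_{\pi^b_t}\langle\phi^{\rm gate},v\rangle^2&\ge C\beta\epsilon^2y^2+C(1-\beta)z^2=3\epsilon^2y^2+(C-3)z^2 .
\end{align*}
At the last two steps the feature is constant. Thus $C_t(\pi^*)\le C$.

Under $\pi^\circ$, the feature is $\estop$ through step $\ell+1$ and $e_0$ afterwards. At each step, the behavior policy produces that same feature with probability at least $1/2$. Thus $C_t(\pi^\circ)\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Consider one trajectory of a task in $U$, and let $(x,a,s')$ be its transition at the decision step. Its likelihood ratio $W_u$ between $I_{U,u}$ and $I_0$ equals $1$ if $x\notin X$. For $x\in X$, write $\sigma=\sigma_u(x)$. The conditional probabilities are
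\[
\begin{array}{c|ccc}
 & a=1,\ s'=\top & a=1,\ s'=\bot & a=0\\ \hline
I_0 & 3/(2\omega) & 1/(2\omega) & 1-2/\omega\\
I_{U,u} & 3(1+\sigma)/(2\omega) & (1-\sigma)/(2\omega) & 1-(2+\sigma)/\omega
\end{array}
\]
and after $a=0$ the next state has law $q$ in both instances. Thus $W_u=1+\sigma_u(x)\xi$, where $\xi$ equals $1$, $-1$ and $-1/(\omega-2)$ in the three columns.

Under $I_0$ and given $x\in X$, the state $x$ is uniform and independent of $\xi$. The $\sigma_u$ are orthonormal with mean zero, so $\E_0[W_uW_v]=1+\kappa\mathbf 1\{u=v\}$, where
\[
\kappa=p_b\Big(\frac2\omega+\frac1{\omega(\omega-2)}\Big)\le\frac{15\epsilon^2}{\omega C}.
\]
The tasks in $U$ contribute $nk$ independent trajectories, and all other trajectories have likelihood ratio $1$. Since $nk\kappa\le\frac12\log N$,
\[
\chi^2(\PP_U\,\|\,\PP_0)=\frac{(1+\kappa)^{nk}-1}{N-3}\le\frac{\sqrt N}{N-3}\le0.02 .
\]
The claim follows from $\TV\le\frac12\sqrt{\chi^2}$.
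\end{proof}

\section{Proof of the Upper Bounds}\label{app:upper}

\subsection{Supporting Lemmas}

These lemmas are proved in Appendix~\ref{app:upperlemmas}. Write $\zeta_t=D_t(P_t,\hat P_t)$.

\begin{lemma}[Estimation]\label{lem:est}
For a universal $c_0\ge1$, the following event $\mathcal E$ has probability at least $1-\delta/2$:
\[
\Hel(\hat\nu_{t,h},\nu_{t,h})\le\gamma\ \text{ for all }t,h,\qquad
\sum_{t\in G}\zeta_t^2\le\frac{4\omega(L+|G|\iota)}n\ \text{ for all }G\subseteq[T].
\]
\end{lemma}

\begin{lemma}[Change of measure]\label{lem:change}
If $\Hel(\nu,\nu')\le\gamma$ and $f$ is bounded, then
\[
\big|\|f\|_\nu-\|f\|_{\nu'}\big|\le\gamma\|f\|_\infty,\qquad
\|f\nu-f\nu'\|_1\le\gamma\big(\|f\|_\nu+\|f\|_{\nu'}\big).
\]
Consequently, on $\mathcal E$ we have $|D_t(Q,Q')-\hat D_t(Q,Q')|\le\gamma$ for all $t,Q,Q'$.
\end{lemma}

\begin{lemma}[Covered policies]\label{lem:l2}
If $C_t(\pi)\le C<\infty$, then $\|d\nu^\pi_{t,h}/d\nu_{t,h}\|_{\nu_{t,h}}\le\sqrt C$ for all $h$. Moreover, for every kernel sequence $Q$,
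\[
|V_t(\pi)-V_t^Q(\pi)|\le H^2\sqrt C\,D_t(P_t,Q).
\]
\end{lemma}

\begin{lemma}[Certificates]\label{lem:cert}
Suppose $\eta\le1$, and condition on a first batch for which $\mathcal E$ holds. For every task $t$ and every $\lambda\ge1$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A $\lambda$-certificate $\cert$ with policy $\pi$ satisfies $F^{P_t}(\cert)\le V_t(\pi)$.
\item A $\lambda$-certificate $\cert$ satisfies $|F^{P_t}(\cert)-F^{\hat P_t}(\cert)|\le2H^2\lambda(\zeta_t+\gamma)$.
\item If $C_t(\pi)\le\lambda^2$, then some $\lambda$-certificate $\cert$ satisfies $F^{P_t}(\cert)\ge V_t(\pi)-12H^2\lambda\eta$.
\end{enumerate}
In addition, for a universal $c_1$, with probability at least $1-\delta/2$ over the second batch:
\begin{enumerate}[label=(\alph*),leftmargin=*,start=4]
\item $|\tilde F(\cert_\lambda)-F^{P_t}(\cert_\lambda)|\le c_1H^2\lambda\eta$ for all tasks and all $\lambda\in\Gamma$.
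\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Work on $\mathcal E$. Put $x_t=\hat D_t(P_t,\hat P_t)$, so that $x_t\le\zeta_t+\gamma$. Lemma~\ref{lem:est}, applied to the group $\{t:\zeta_t>\rho_0\}$, gives
\[
\sum_t(x_t-\gamma-\rho_0)_+^2\le\sum_{t:\,\zeta_t>\rho_0}(\zeta_t^2-\rho_0^2)\le R^2 .
\]
Hence $(P_1,\dots,P_T)\in\mathcal U$. Let $E=\{t:x_t>\rho\}$. Each task in $E$ contributes more than $R^2/k$ to the left side, so $|E|<k$.

Let $G$ be either $[T]$ or a nonempty subset of $[T]\setminus E$. Fix comparators $(\pi_t)_{t\in G}$, and assume that each $C_t:=C_t(\pi_t)$ is finite. Let $\pi'_t=\pi_t$ for $t\in G$, and $\pi'_t=\hat\pi_t$ otherwise.

Given $Q\in\mathcal U$, define $Q'$ by replacing $Q_t$ with $P_t$ for all $t\in G$. Then $Q'\in\mathcal U$. Indeed, if $G=[T]$ then $Q'$ is the true tuple, and otherwise the replaced coordinates contribute zero to the constraint. Therefore
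\begin{align*}
\sum_tV_t^{Q_t}(\pi'_t)&=\sum_tV_t^{Q'_t}(\hat\pi_t)+\sum_{t\in G}\big[V_t^{Q_t}(\pi_t)-V_t(\hat\pi_t)\big]\\
&\ge J(\hat\pi)+\sum_{t\in G}\Reg_t(\pi_t)-H^2\sum_{t\in G}\sqrt{C_t}\,D_t(P_t,Q_t),
\end{align*}
where the inequality uses Lemma~\ref{lem:l2}. By Lemma~\ref{lem:change}, the triangle inequality and $\gamma\le\rho$,
\[
D_t(P_t,Q_t)\le3\rho+(x_t-\rho)_++\big(\hat D_t(Q_t,\hat P_t)-\rho\big)_+ .
\]
Both tuples lie in $\mathcal U$, so the Cauchy--Schwarz inequality gives
\[
\sum_{t\in G}\sqrt{C_t}\,D_t(P_t,Q_t)\le\sqrt{|G|\bar C_G}\,\big(3\rho\sqrt{|G|}+2R\big).
\]
Now take the infimum over $Q$, and use $J(\pi')\le J(\hat\pi)+\rho$ and $\bar C_G\ge1$. We obtain
\[
\frac1{|G|}\sum_{t\in G}\Reg_t(\pi_t)\le H^2\sqrt{\bar C_G}\Big(4\rho+\frac{2R}{\sqrt{|G|}}\Big)\lesssim\Delta_{\min\{k,|G|\}}(\bar C_G).
\]
This proves both parts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:logged}}

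\begin{proof}
Work on the events of Lemmas~\ref{lem:est} and~\ref{lem:cert}(d). Fix a task $t$ and a comparator $\pi$. We claim that
\begin{equation}\label{eq:pertask}
\Reg_t(\pi)\lesssim H^2\sqrt{C_t(\pi)}\,(\zeta_t+\eta).
\end{equation}
If $C_t(\pi)>n$, this is trivial because $\eta\ge n^{-1/2}$. Otherwise choose $\lambda\in\Gamma$ with $\sqrt{C_t(\pi)}\le\lambda\le2\sqrt{C_t(\pi)}$. Lemma~\ref{lem:cert}(b,c), the choice of $\cert_\lambda$ and $\gamma\le\eta$ give
\begin{equation}\label{eq:cand}
F^{P_t}(\cert_\lambda)\ge V_t(\pi)-12H^2\lambda\eta-\eta-4H^2\lambda(\zeta_t+\gamma)\ge V_t(\pi)-17H^2\lambda(\zeta_t+\eta).
\end{equation}
Let $\hat\lambda$ be the index selected in step 2. By Lemma~\ref{lem:cert}(a,d),
\[
V_t(\hat\pi_t)\ge\tilde F(\cert_{\hat\lambda})-c_1H^2\hat\lambda\eta\ge\tilde F(\cert_\lambda)-c_1H^2\lambda\eta\ge F^{P_t}(\cert_\lambda)-2c_1H^2\lambda\eta .
\]
This proves \eqref{eq:pertask}. The theorem follows by averaging over $G$ and applying the Cauchy--Schwarz inequality and Lemma~\ref{lem:est}.

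Remark~\ref{rem:known} follows in the same way from Lemma~\ref{lem:cert}(a) and \eqref{eq:cand} with $\lambda=\sqrt C$. Neither of these uses propensities.
\end{proof}

\section{Proof of Supporting Lemmas in Appendix~\ref{app:upper}}\label{app:upperlemmas}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
\emph{Marginals.} For $h\ge2$, the density of $\nu_{t,h}$ is $\langle v,\mu^*_{t,h-1}\rangle$, where $v=\E_{P_t,\pi^b_t}\phi^*_{h-1}$ has norm at most $1$. By the normalization of $\Psi$, some element of $\mathcal Q$ is within $1/n$ of it in total variation, and hence within $2/n$ in squared Hellinger distance. The volume bound gives $|\mathcal Q|\le|\Psi|(3nd)^d$. Apply Lemma~\ref{lem:birge} to each pair $(t,h)$ with failure probability $\delta/(4TH)$. This proves the first claim with failure probability at most $\delta/4$.

\emph{Kernels.} Fix $h$. Let $\mathcal L_t^*$ be the likelihood of the true kernel, which is almost surely positive. Put
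\[
g_t(\phi,\mu)=\E_{P_t,\pi_t^b}\Hel^2\big(\langle\phi(s_h,a_h),\mu\rangle,\ P_{t,h}(\cdot\mid s_h,a_h)\big).
\]
Then $\E\sqrt{\mathcal L_t(\phi,\mu)/\mathcal L_t^*}=(1-g_t/2)^n\le e^{-ng_t/2}$. Fix a nonempty $G$, a map $\phi$ and maps $(\mu_t)_{t\in G}$. By independence and Markov's inequality,
\begin{equation}\label{eq:mle}
\prod_{t\in G}\frac{\mathcal L_t(\phi,\mu_t)}{\mathcal L_t^*}\le\exp\Big(2b(G)-n\sum_{t\in G}g_t(\phi,\mu_t)\Big)
\end{equation}
fails with probability at most $e^{-b(G)}$. The union over all choices has probability at most
\[
\sum_{j\ge1}T^j|\Phi||\Psi|^je^{-L-j\iota}\le\sum_{j\ge1}\Big(\frac{\delta}{6H}\Big)^j\le\frac\delta{5H}.
\]

Suppose that \eqref{eq:mle} always holds. Since $\mathcal L_t(\phi_h^*)\ge\mathcal L_t^*$, the map $\phi^*_h$ is a valid choice in \eqref{eq:fit}. Hence $\hat\phi_h$ satisfies \eqref{eq:fit}, and taking $\phi=\phi_h^*$ there gives
\[
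\prod_{t\in G}\mathcal L_t(\hat\phi_h,\hat\mu_{t,h})\ge e^{-2b(G)}\prod_{t\in G}\mathcal L_t^* .
\]
By \eqref{eq:mle}, $\sum_{t\in G}g_t(\hat\phi_h,\hat\mu_{t,h})\le4b(G)/n$. At each state, the distances between the estimated and true kernels satisfy $\max_a\TV^2\le\omega\sum_a\pi^b_{t,h}(a\mid s)\Hel^2$. Averaging over $h$ proves the second claim with failure probability at most $\delta/5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
The first bound is the triangle inequality for $f\sqrt\nu$ and $f\sqrt{\nu'}$ in $L^2$. The second is the Cauchy--Schwarz inequality applied to $|f|(\sqrt\nu+\sqrt{\nu'})\cdot|\sqrt\nu-\sqrt{\nu'}|$. For the last claim, apply the first bound at each step with $\|f\|_\infty\le1$, and then use the triangle inequality in $\mathbb R^H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:l2}]
Drop the index $t$. The case $h=1$ is trivial. For $h\ge2$ and bounded $f\ge0$, let $v=\int f\mu^*_{h-1}$, so that $\E[f(s_h)\mid s_{h-1},a_{h-1}]=\langle\phi^*_{h-1},v\rangle$. Two uses of Jensen's inequality give
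\[
\big(\E_\pi f(s_h)\big)^2\le\E_\pi\langle\phi^*_{h-1},v\rangle^2\le C\,\E_{\pi^b}\langle\phi^*_{h-1},v\rangle^2\le C\|f\|_{\nu_h}^2 .
\]
Taking $f$ to be the indicator of a null set shows that $w=d\nu^\pi_h/d\nu_h$ exists. Taking $f=\min\{w,B\}$ gives $\|f\|^2_{\nu_h}\le\int fw\,d\nu_h\le\sqrt C\|f\|_{\nu_h}$. Letting $B\to\infty$ proves the first claim.

Now let $f_h(s)=\max_a\TV(P_h(\cdot\mid s,a),Q_h(\cdot\mid s,a))$. By Lemma~\ref{lem:sim} and the display above,
\[
|V(\pi)-V^Q(\pi)|\le H\sum_h\E_\pi f_h(s_h)\le H\sqrt C\sum_h\|f_h\|_{\nu_h}\le H^2\sqrt C\,D(P,Q). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Drop the index $t$. For a $\lambda$-certificate, put $\bar m_h=w_h\nu_h$ and $g_h=|m_{h+1}-m_hP_h^\pi|_+$. Lemma~\ref{lem:change} and $\gamma\le\eta$ give
\begin{equation}\label{eq:facts}
\|w_h\|_{\nu_h}\le3\lambda,\qquad\|m_h-\bar m_h\|_1\le5\lambda\eta .
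\end{equation}

(a) The functional $|\cdot|_+$ is subadditive and does not increase under a Markov kernel. Hence
\[
|m_{h+1}-\nu^\pi_{h+1}|_+\le g_h+|m_h-\nu_h^\pi|_+ .
\]
Since $m_1=\nu_1^\pi$ and $r^\pi_h\in[0,1]$, we get $\int r_h^\pi\,d(m_h-\nu_h^\pi)\le\sum_{i<h}g_i$. Summing over $h$ proves the claim.

(b) Let $f_h(s)=\max_a\TV(P_h(\cdot\mid s,a),\hat P_h(\cdot\mid s,a))$. Replacing $P$ by $\hat P$ changes $g_h$ by at most $\int f_h\,dm_h\le2\lambda\|f_h\|_{\hat\nu_h}$. So the score \eqref{eq:score} changes by at most $2H^2\lambda\hat D(P,\hat P)\le2H^2\lambda(\zeta+\gamma)$.

(c) Let $w_h^*=d\nu_h^\pi/d\nu_h$, with $w_1^*\equiv1$, and let $w_h=\min\{w_h^*,\lambda/\eta\}$. By Lemmas~\ref{lem:l2} and~\ref{lem:change}, $\|w_h\|_{\hat\nu_h}\le\lambda+\gamma\lambda/\eta\le2\lambda$. Thus $(\pi,w_1,\dots,w_H)$ is a $\lambda$-certificate. The clipped mass is
\[
\|\bar m_h-\nu_h^\pi\|_1=\int(w_h^*-\lambda/\eta)_+\,d\nu_h\le\frac\eta\lambda\|w_h^*\|^2_{\nu_h}\le\lambda\eta .
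\]
With \eqref{eq:facts}, this gives $\|m_h-\nu_h^\pi\|_1\le6\lambda\eta$. Since $\nu^\pi_{h+1}=\nu^\pi_hP^\pi_h$, it follows that $g_h\le12\lambda\eta$. The score is therefore at least
\[
V(\pi)-6H\lambda\eta-12H(H-1)\lambda\eta\ge V(\pi)-12H^2\lambda\eta .
\]

(d) The certificates and the sets in \eqref{eq:val} are determined by the first batch. For each such set $A$,
\[
\E Z_A=(\bar m_hP_h^\pi)(A),\qquad0\le Z_A\le\omega\lambda/\eta,\qquad\E Z_A^2\le\omega\|w_h\|^2_{\nu_h}\le9\omega\lambda^2 .
\]
There are at most $THn|\Psi|(7nd)^d$ choices of $(t,h,\lambda,A)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, all of them satisfy
\[
|\bar Z_A-\E Z_A|\lesssim\lambda\sqrt{\frac{\omega\iota}n}+\frac{\omega\lambda\iota}{\eta n}\lesssim\lambda\eta .
\]

The measure $\bar m_hP_h^\pi$ has density $\langle v^*,\mu_h^*\rangle$, where $\|v^*\|_2\le\bar m_h(\mathcal S)\le3\lambda$. Let $v$ be the net point nearest to $v^*$. The signed measure $\langle v,\mu_h^*\rangle$ differs from $\bar m_hP_h^\pi$ by at most $\lambda/n$ on every set. Moreover, $A_{\mu_h^*,v}$ maximizes $m_{h+1}-\langle v,\mu_h^*\rangle$ over all sets. So the maximum of $m_{h+1}-\bar m_hP_h^\pi$ over the sets in \eqref{eq:val} is within $2\lambda/n\le2\lambda\eta$ of $|m_{h+1}-\bar m_hP_h^\pi|_+$. By \eqref{eq:facts}, the latter is within $5\lambda\eta$ of $g_h$.

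Thus \eqref{eq:val} estimates $g_h$ to within $O(\lambda\eta)$. Summing over $h$ and multiplying by $H$ completes the proof.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Robust density estimation; \citealp{birge,baraud}]\label{lem:birge}
There is a universal constant $c$ with the following property. For every finite set $\mathcal Q$ of probability densities, there is an estimator $\hat q\in\mathcal Q$ such that, given $n$ independent samples from any density $p$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Hel^2(p,\hat q)\le c\Big(\min_{q\in\mathcal Q}\Hel^2(p,q)+\frac{\log(e|\mathcal Q|/\delta)}n\Big).
\]
\end{lemma}

\begin{lemma}[Simulation lemma; see, e.g., \citealp{ishfaq}]\label{lem:sim}
Let $V^{Q,\pi}_{h+1}$ be the value function of $\pi$ at step $h+1$ under $Q$. For kernel sequences $P$ and $Q$ with the same rewards,
\[
V^P(\pi)-V^Q(\pi)=\sum_{h=1}^H\E_{P,\pi}\big[(P_h-Q_h)V^{Q,\pi}_{h+1}(s_h,a_h)\big].
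\]
For rewards in $[0,1]$, the $h$-th term is at most $H\,\E_{P,\pi}\TV\big(P_h(\cdot\mid s_h,a_h),Q_h(\cdot\mid s_h,a_h)\big)$ in absolute value.
\end{lemma}

\end{document}
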